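\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\load}{\operatorname{load}}
\allowdisplaybreaks

\begin{document}
\title{The Delay--Robustness Trade-off in Anomaly Extraction from Finite-Rank Time-Series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how many anomalies a window-based detector can withstand, and how much it gains by postponing its decision. A window of $n$ samples contains an unknown non-explosive background of rank $r$, noise of energy at most $\eta^2$, and $m$ anomalies with arbitrary locations and amplitudes. The task is to extract the background at the time-stamp received $d$ steps ago. For $n\ge Cr^2$, $d\le n/2$ and $m\le cn/r$, we prove that the minimax error is of order
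\[
\eta\sqrt{\kappa}\,e^{\Theta(m\kappa)},\qquad
\kappa=\min\Big\{\frac{r^2}{n},\ \frac{r}{\sqrt{n(d+m)}}\Big\}.
\]
Hence the number of anomalies that can be absorbed at a constant cost in accuracy is $\Theta(n/r^2+\sqrt{nd}/r)$. A polynomial-time algorithm attains both this number and the minimax error, up to constants. It needs an upper bound on the rank, but no training data, subspace, incoherence, frequency separation or noise level. The lower bound holds even when the subspace is known.
\end{abstract}

\section{Introduction}
A monitored time-series usually consists of a structured background, such as a trend with seasonal components, on which rare anomalies are superimposed. To label a time-stamp, a detector estimates the background there and inspects the residual. Three properties are desirable.\\
\textbf{(a)} The decision is made with little or no delay.\\
\textbf{(b)} The other anomalies in the window do not contaminate the residual.\\
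\textbf{(c)} No clean history is needed to learn the background.

Rahmani, Deoras and Callot \cite{rpe} designed the RPE algorithm for (a) and (b) in the setting of short histories. They model the background by a low-rank trajectory matrix, discard the samples with the largest residuals, and project again. Their guarantees assume that the true trajectory subspace is given and is incoherent. For the closed-form step they also depend on the ratios of the anomaly amplitudes. It is natural to ask what can be guaranteed from the rank alone, and whether (a) and (b) are in conflict.

We show that (a) and (b) do conflict, and we find the trade-off. Property (c) costs only constant factors in it. The contributions are the following.\\
$\bullet$ We determine the minimax error as a function of window size, rank, number of anomalies and delay, up to absolute constants in the prefactor and in the exponent (Theorem~\ref{thm:law}).\\
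$\bullet$ We deduce that an immediate decision withstands on the order of $n/r^2$ anomalies. To withstand a larger number $m$, a delay of order $m^2r^2/n$ is necessary and sufficient (Corollary~\ref{cor:cap}).\\
$\bullet$ We give a polynomial-time algorithm, Trimmed Adaptive Filtering (TAF), which reaches this limit at every delay from a single corrupted window (Theorem~\ref{thm:alg}).\\
$\bullet$ For the regime beyond this limit, we prove a sharp Remez-type inequality for linear recurrences with $m$ arbitrary samples deleted (Theorem~\ref{thm:remez}).

\subsection{Definitions and notation}
Intervals of time-stamps contain integers only, and $\|x\|_I$ is the $\ell_2$-norm of $x$ on the set $I$. The letters $c,C$ denote positive absolute constants that may change from line to line. Constants with a subscript are fixed. The unit circle is $\T$, and $\nu$ is its Lebesgue measure normalized to total mass one.

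A filter is a Laurent polynomial $Q(z)=\sum_kQ_kz^k$. It acts by $(Q*x)(t)=\sum_kQ_kx(t-k)$. We write $\|Q\|$ for the $\ell_2$-norm of its coefficients, which equals its $L^2(\nu)$-norm.

\begin{definition}
For $p(z)=\prod_{j=1}^r(1-\lambda_jz)$ with $0<|\lambda_j|\le1$, let $V_p$ be the $r$-dimensional space of sequences $x:\mathbb Z\to\mathbb C$ with $p*x=0$. The class $\X_r$ is the union of all these spaces.
\end{definition}

Thus $\X_r$ consists of the sums of polynomials times damped or undamped sinusoids, of total rank at most $r$. The $\lambda_j$ may be repeated or arbitrarily close. A filter annihilates $V_p$ exactly when $p$ divides it. We observe
\begin{equation}\label{eq:model}
y(t)=x(t)+s(t)+\xi(t),\qquad 1\le t\le n,
\end{equation}
where $x\in\X_r$, the anomaly vector $s$ has at most $m$ non-zero entries, and $\xi$ is noise.

\begin{definition}
The minimax error at delay $d$ is
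\[
\Err(n,r,m,d)=\inf_{\hat x}\ \sup\ |\hat x(y)-x(n-d)|,
\]
where the supremum is over all instances of \eqref{eq:model} with $\|\xi\|_2\le1$.
\end{definition}

For $\|\xi\|_2\le\eta$ the minimax error is $\eta\Err$, by scaling. The results are expressed through
\[
\kappa_n(d)=\min\Big\{1,\ \frac{r^2}{n},\ \frac{r}{\sqrt{nd}}\Big\},
\]
where a fraction with zero denominator is $+\infty$. This function is non-increasing in $n$ and $d$, and $\kappa_n(0)=\kappa_n(1)$. It changes by a bounded factor when $n$, $r$ or $d+1$ does. Summing $j^{-1/2}$ gives
\begin{equation}\label{eq:avg}
\frac1{d+1}\sum_{j=0}^d\kappa_n(j)\le C\kappa_n(d).
\end{equation}

\section{Related Work}
The starting point is \cite{rpe}, from which we take the model and the idea of trimming the largest residuals. Iterated trimming was used for stochastic autoregressions in \cite{bhatia}. Robust offline and online filtering was studied in \cite{kalman}, for known dynamics and randomly located corruptions. Two other lines of work are closer to our results.

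\subsection{Robust recovery of Hankel matrices}
Convex and non-convex algorithms can separate a low-rank Hankel matrix from sparse outliers \cite{chenchi,zhangwang,cai}. Their guarantees involve an incoherence parameter $\mu$. For adversarial locations they allow an outlier fraction of order $1/(\mu r)$ at best, and several also depend on the condition number; see the comparison in \cite{cai}. They recover the whole window, so they do not describe the effect of a delay. Our bounds involve neither parameter.

\subsection{Adaptive filters and exponential sums}
Estimating a signal by fitting a filter to its noisy samples is due to Juditsky and Nemirovski \cite{jn}; see also \cite{hjno}. Ostrovskii \cite{ost} obtained nearly minimax rates for an unknown recurrence in Gaussian noise, without outliers, and studied both two-sided and causal filters. Lemma~\ref{lem:local} is a deterministic version of the standard argument in this literature. The proof of Lemma~\ref{lem:phase} starts from Ostrovskii's two-sided filter.

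For exponential sums on an interval, pointwise bounds corresponding to $r^2/n$ and $r/d$ appear in \cite{erdelyi}, together with a lower bound corresponding to $\kappa_n(d)$. Zhang \cite{zhang} proved the sharp rate of growth outside the interval, and our inequality \eqref{eq:growth} is a discrete counterpart. Such a bound handles one block of lost samples at the end of the window. Theorem~\ref{thm:remez} handles every placement of the lost samples. Its proof uses Nazarov's form of Tur\'an's lemma \cite{nazarov}, applied in the frequency domain to the anomalous samples.

\section{Motivation: the end of the window}
Two examples delimit the problem. First, if growing modes are allowed, then $x(t)=\lambda^{t-n}$ with large $\lambda$ is arbitrarily close to a spike at time $n$. An immediate decision is then impossible even for $r=m=1$. This is why we assume $|\lambda_j|\le1$. Second, any multiple of the indicator of a residue class modulo $r$ lies in $\X_r$ and can be cancelled by $\lceil n/r\rceil$ anomalies. Therefore
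\[
\Err(n,r,m,d)=\infty\qquad\text{if } m\ge\lceil n/r\rceil .
\]
Below this level the difficulty is stability, and the following theorem describes it.

\begin{theorem}\label{thm:law}
There are absolute constants $C_*,c_*>0$ with the following property. Let $n\ge C_*r^2$, $0\le d\le n/2$ and $0\le m\le c_*n/r$, and put $\kappa=\kappa_n(d+m)$. Then
\[
c\sqrt\kappa\,e^{cm\kappa}\ \le\ \Err(n,r,m,d)\ \le\ C\sqrt\kappa\,e^{Cm\kappa}.
\]
The lower bound holds even if $x$ is known to be a real polynomial of degree less than $r$ and the support of $s$ is known.
\end{theorem}

\begin{corollary}\label{cor:cap}
Under the same conditions, let
\[
m^\star=\frac1{\kappa_n(d)}=\max\Big\{\frac n{r^2},\ \frac{\sqrt{nd}}r\Big\}.
\]
The ratio $\Err(n,r,m,d)/\Err(n,r,0,d)$ is at most $C$ if $m\le m^\star$. It is at least $c\exp(c\sqrt{m/m^\star})$ if $m\ge m^\star$.
\end{corollary}

Consider the range $n/r^2\ll m\le m^\star$. The background at time $n-d$ is then stably determined, while the background at time $n$ is not. So an optimal algorithm cannot rely on a stable reconstruction of the whole window. It cannot rely on identifying the $\lambda_j$ either, since they may be arbitrarily close.

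\section{Proposed Approach}
TAF alternates two steps. It estimates the background at each time-stamp with a fitted filter, and it replaces the samples with the largest normalized residuals by these estimates. The iteration can fail if anomalies accumulate near an end of the window. We therefore run it on many sub-windows and take a median.

\subsection{Filters with a prescribed delay}
\begin{lemma}\label{lem:filter}
There is an absolute constant $C_1\ge1$ such that, for every $p$ and all integers $0\le D\le N$, some filter $Q$ supported on $[-D,N]$ annihilates $V_p$ and satisfies
\[
\max_\T|Q|\le1,\qquad \|1-Q\|^2\le C_1\kappa_N(D).
\]
In particular, every $x\in\X_r$ satisfies
\begin{equation}\label{eq:lev}
|x(t)|\le\sqrt{C_1\kappa_N(D)}\ \|x\|_{[t-N,t+D]}.
\end{equation}
\end{lemma}

The two norm conditions are convex and do not involve $p$, so we can search over them. Fix a sub-window $W=[b_1,b_2]$. For $t\in W$ define
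\[
N_t=\Big\lfloor\frac{t-b_1}4\Big\rfloor,\quad
D_t=\min\Big\{N_t,\Big\lfloor\frac{b_2-t}2\Big\rfloor\Big\},\quad
\omega_t=\kappa_{N_t}(D_t),\quad
W_t=[t-2N_t,\,t+2D_t]\subseteq W .
\]

\begin{algorithm}[h]
\caption{Local estimate}\label{alg:local}
\textbf{Input:} A series $\tilde y$ on $W$ and a time-stamp $t\in W$.

\textbf{1.} Find $\hat Q$ minimizing $\|Q*\tilde y\|_{[t-N_t,t+D_t]}$ over the filters supported on $[-D_t,N_t]$ such that $\|1-Q\|^2\le C_1\omega_t$ and $|Q|\le1$ at every $|W_t|$-th root of unity.

\textbf{Output:} $\hat x(t)=\tilde y(t)-(\hat Q*\tilde y)(t)$.
\end{algorithm}

\begin{lemma}\label{lem:local}
For every $\tilde y$ and every $x\in\X_r$, Algorithm~\ref{alg:local} satisfies
$|\hat x(t)-x(t)|\le3\sqrt{C_1\omega_t}\,\|\tilde y-x\|_{W_t}$.
\end{lemma}

\subsection{Trimming and aggregation}
A sample with a large weight $\omega_t$ is harder to repair. We therefore measure a set $A$ of time-stamps by
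\[
\load(A)=\max_{t\in W}\sum_{\tau\in A\cap W_t}\omega_\tau,
\qquad\text{and we put}\qquad \gamma=\frac1{576\,C_1}.
\]

\begin{algorithm}[h]
\caption{Trimmed Adaptive Filtering (TAF)}\label{alg:taf}
\textbf{Input:} The samples $y(1),\dots,y(n)$, the rank bound $r$, the delay $d$, and a number of rounds $J$.

\textbf{1.} For each $W=[b_1,b_2]$ with $1\le b_1\le\lceil n/8\rceil$ and $n-\lfloor d/2\rfloor\le b_2\le n$:

\textbf{1.1} Set $\tilde y=y$ on $W$. Perform Steps 1.2--1.4 $J$ times.

\textbf{1.2} Compute $\hat x(t)$ from $\tilde y$ by Algorithm~\ref{alg:local}, for all $t\in W$.

\textbf{1.3} Sort $W$ by decreasing score $|y(t)-\hat x(t)|/\sqrt{\omega_t}$. Let $A$ be the longest initial segment with $\load(A)\le2\gamma$.

\textbf{1.4} Set $\tilde y=\hat x$ on $A$ and $\tilde y=y$ on $W\setminus A$.

\textbf{1.5} After the last round, record the output of Algorithm~\ref{alg:local} for $\tilde y$ at $t=n-d$.

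\textbf{Output:} The median $\hat x$ of the recorded values, taken separately for real and imaginary parts, and the residual $y(n-d)-\hat x$.
\end{algorithm}

\begin{theorem}\label{thm:alg}
There is an absolute constant $0<c_0<1$ with the following property. Let $n,r\ge1$, $0\le d\le n/2$ and $m\,\kappa_n(d)\le c_0$. Then for every instance of \eqref{eq:model}, TAF satisfies
\[
|\hat x-x(n-d)|\le C\sqrt{\kappa_n(d)}\,\big(\|\xi\|_2+2^{-J}\|s\|_2\big).
\]
\end{theorem}

TAF uses neither $m$ nor the noise level, and the theorem does not require $n\ge C_*r^2$. The anomaly amplitudes affect only the number of rounds needed, and only logarithmically. For $d$ proportional to $n$, TAF withstands $cn/r$ anomalies, which is the order of the identifiability limit.

\begin{remark}
TAF solves $O((J+1)n^3)$ second-order cone programs, each with at most $n$ complex unknowns. Exact solutions are not needed. If each program is solved to additive accuracy $\epsilon$ in its objective, the proof gives the same bound with $\|\xi\|_2+\epsilon$ in place of $\|\xi\|_2$.
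\end{remark}

\subsection{Beyond the threshold}
For larger $m$, the upper bound in Theorem~\ref{thm:law} is attained by any decomposition consistent with the data. This follows from the next inequality.

\begin{theorem}\label{thm:remez}
Let $n/r^2$ exceed a sufficiently large absolute constant, and let $mr/n$ be below a sufficiently small one. Let $0\le d\le n/2$ and $\kappa=\kappa_n(d+m)$. For every $x\in\X_r$ and every set $S$ of at most $m$ time-stamps,
\[
|x(n-d)|\le C\sqrt\kappa\,e^{Cm\kappa}\,\|x\|_{[1,n]\setminus S}.
\]
\end{theorem}

The same exponent governs detection in Gaussian noise, which is the noise model of \cite{rpe}.

\begin{corollary}\label{cor:gauss}
Assume the conditions of Theorem~\ref{thm:law} with $m\ge1$. Let the $\xi(t)$ be independent $\mathcal N(0,\sigma^2)$ variables, and let $0<\delta<1/2$. Consider testing $s(n-d)=0$ against $|s(n-d)|\ge\tau$. If
\[
\tau\ge C\sigma\big(\sqrt{n\kappa}\,e^{Cm\kappa}+\sqrt{\log(1/\delta)}\big),
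\]
some test errs with probability at most $\delta+e^{-n/2}$ on every instance. If $\tau\le c\sigma\sqrt\kappa\,e^{cm\kappa}$, every test errs with probability at least $1/4$ on some instance.
\end{corollary}

\section{Conclusion}
At delay $d$, a window of $n\ge C_*r^2$ samples with a background of rank $r$ absorbs $\Theta(n/r^2+\sqrt{nd}/r)$ arbitrary anomalies. This is achieved in polynomial time without knowledge of the subspace. Beyond this number the error grows at the rate given by Theorem~\ref{thm:law}.

Some questions remain. We have no polynomial-time algorithm attaining the exponential rate when $m\gg m^\star$. In Gaussian noise, the prefactors in Corollary~\ref{cor:gauss} differ by $\sqrt n$. The constants in the proofs are large, and no numerical experiments are reported.

\section*{Proofs of the theoretical results}
Besides textbook analysis we use two published facts. The first is that a binomial distribution with an integer mean has that mean as its median \cite{median}. The second is the $L^2$ case of Nazarov's Tur\'an lemma for sets of large measure \cite{nazarov}: if the polynomial $f$ has at most $m$ non-zero coefficients, and $\Sigma\subset\T$ is measurable with $\nu(\Sigma)\le1/2$, then
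\begin{equation}\label{eq:naz}
\|f\|\le Ce^{Cm\nu(\Sigma)}\|f\|_{L^2(\T\setminus\Sigma)}.
\end{equation}
Neither fact is needed for Theorem~\ref{thm:alg} or for the lower bounds.

Both upper bounds rest on a minimum-phase annihilating filter whose modulus is controlled inside the unit disc.

\begin{lemma}\label{lem:phase}
Let $N\ge16r$. For every $p$ there is a polynomial $g$ of degree at most $N$, divisible by $p$, with $0<|g|\le1$ in the open unit disc, such that $u=-\log|g|$ satisfies
\begin{gather}
u(0)\le Cr^2/N,\label{eq:u0}\\
\int_\T\min\Big\{1,\frac{u((1-a)\zeta)}\Lambda\Big\}\,d\nu(\zeta)\le C\Big(\frac rN+r\sqrt{\frac a{N\Lambda}}\Big)
\qquad(0<a\le1,\ \Lambda\ge1).\label{eq:u1}
\end{gather}
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem:phase}}\\
Let $L=\lfloor N/2\rfloor+1$, and let $P$ be the orthogonal projector onto the restriction of $V_p$ to $[1,L]$. Following \cite{ost}, put
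\[
G(z)=\frac1L\sum_{i,j=1}^L(\mathrm{Id}-P)_{ij}\,z^{i-j}.
\]
On $\T$ this is a Rayleigh quotient of a projector, so $0\le G\le1$. Also $\int(1-G)\,d\nu=\operatorname{tr}(P)/L\le2r/N$. For $x\in V_p$ we have
\[
(G*x)(t)=\frac1L\sum_i\sum_j(\mathrm{Id}-P)_{ij}\,x(t-i+j)=0,
\]
because every shift of $x$ lies in $V_p$. Thus $p$ divides $G$.

By the Fej\'er--Riesz theorem, $G(z)^2=g(z)\overline{g(1/\bar z)}$ for a polynomial $g$ of degree at most $N$ without zeros in the open disc. At a point of $\T$, $g$ vanishes to the same order as $G$. At a point outside the closed disc, it vanishes to twice that order. Since $p$ has no zeros in the open disc, $p$ divides $g$. Moreover $|g|\le1$ on the disc, and $\int(1-|g|^2)\,d\nu\le4r/N$. The function $u$ is non-negative and harmonic in the open disc, and it is the Poisson integral of its boundary values.

The set $\{\zeta\in\T:|g(\zeta)|^2<1/2\}$ is a finite union of disjoint open arcs $I$, with $\sum_I\nu(I)\le8r/N\le1/2$. Outside these arcs $u\le1-|g|^2$, so the integral of $u$ there is at most $4r/N$.

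Let $\zeta$ be an endpoint of an arc $I$, so that $|g(\zeta)|^2=1/2$, and let $\rho=e^{-\nu(I)}$. Every zero $w$ of $g$ satisfies
\[
|\rho\zeta-w|^2-\rho|\zeta-w|^2=(1-\rho)(|w|^2-\rho)\ge0 .
\]
Hence $|g(\rho\zeta)|\ge\rho^{N/2}|g(\zeta)|$, and $u(\rho\zeta)\le1+N\nu(I)$. The Poisson kernel of the point $\rho\zeta$ is at least $c/\nu(I)$ on $I$. Therefore
\begin{equation}\label{eq:mass}
\int_Iu\,d\nu\le C\nu(I)\big(1+N\nu(I)\big).
\end{equation}
Summing over the arcs proves \eqref{eq:u0}.

For \eqref{eq:u1}, split the boundary values of $u$ into one piece for each arc with $\nu(I)\ge1/N$, and a remainder. Since $\min\{1,\cdot\}$ is subadditive, the Poisson integrals of the pieces can be treated separately. By \eqref{eq:mass} the remainder has mass at most $Cr/N$, so it contributes at most $Cr/N$. The piece on a long arc $I$ has mass at most $CN\nu(I)^2$. At radius $1-a$ and angular distance $v$ from $I$, its Poisson integral is at most $CaN\nu(I)^2/v^2$. Its contribution is therefore at most
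\[
\nu(I)+C\int_0^\infty\min\Big\{1,\frac{aN\nu(I)^2}{\Lambda v^2}\Big\}\,dv\le C\nu(I)\Big(1+\sqrt{aN/\Lambda}\Big).
\]
Summing over $I$ gives \eqref{eq:u1}. \hfill$\square$

\medskip\noindent\textbf{Proof of Lemma \ref{lem:filter}}\\
If $N<16r$, then $\kappa_N(D)\ge1/16$ and we take $Q=0$. Otherwise take $g$ from Lemma~\ref{lem:phase}, put $a=1/(D+1)$, and set
\[
Q(z)=g(z)\sum_{k=0}^D(1-ka)\,\overline{g_k}\,z^{-k}.
\]
This filter is supported on $[-D,N]$ and is divisible by $p$. On $\T$ its second factor is the conjugate of a Fej\'er mean of $g$, so $|Q|\le1$. Its constant coefficient is $Q_0=\sum_k(1-ka)_+|g_k|^2$. Since $(1-ka)_+\ge2e^{-2ka}-1\ge2(1-a)^{2k}-1$ and $\|g\|\le1$, Parseval's identity gives
\[
\|1-Q\|^2\le2(1-Q_0)\le4\int\big(1-|g((1-a)\zeta)|^2\big)\,d\nu\le8\int\min\{1,u((1-a)\zeta)\}\,d\nu .
\]
The last integral is at most $1$. It is at most $u(0)\le Cr^2/N$ by the mean value property. It is at most $Cr/\sqrt{ND}$ by \eqref{eq:u1} and $D\le N$. This proves the bound on $\|1-Q\|$. Inequality \eqref{eq:lev} follows from $x=(1-Q)*x$ and Cauchy--Schwarz. \hfill$\square$

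\medskip\noindent\textbf{Proof of Lemma \ref{lem:local}}\\
Let $h=\tilde y-x$ and $I=[t-N_t,t+D_t]$. On $I$, convolution with a feasible filter agrees with circular convolution on $W_t$. The constraint at the roots of unity therefore gives $\|Q*h\|_I\le\|h\|_{W_t}$ for every feasible $Q$.

The filter of Lemma~\ref{lem:filter} is feasible and annihilates $x$. Hence $\|\hat Q*\tilde y\|_I\le\|h\|_{W_t}$, and so $\|\hat Q*x\|_I\le2\|h\|_{W_t}$. Now
\[
\hat x(t)-x(t)=((1-\hat Q)*h)(t)-(\hat Q*x)(t).
\]
The first term has modulus at most $\sqrt{C_1\omega_t}\|h\|_{W_t}$ by Cauchy--Schwarz. Since $\hat Q*x\in\X_r$, inequality \eqref{eq:lev} bounds the second by $2\sqrt{C_1\omega_t}\|h\|_{W_t}$. \hfill$\square$

\medskip\noindent\textbf{Proof of Theorem \ref{thm:alg}}\\
Let $S$ be the support of $s$, and let $\eta=\|\xi\|_2$. Call a sub-window good if $\load(S)\le\gamma$.

\emph{Step 1: the iteration contracts on a good sub-window.}
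Let $B=\max_{t\in W}\|\tilde y-x\|_{W_t}$ at the start of a round, and let $R=3\sqrt{C_1}B$. By Lemma~\ref{lem:local}, $|\hat x(\tau)-x(\tau)|\le R\sqrt{\omega_\tau}$ on $W$.

Suppose $A\ne W$. Let $\varrho$ be the score of the next time-stamp in the sorted list, and let $A^+$ be $A$ with that time-stamp added. Since $\load(A^+)>2\gamma$, for some $t$ the set $(A^+\setminus S)\cap W_t$ has total weight greater than $\gamma$. On this set $|\xi(\tau)|\ge(\varrho-R)\sqrt{\omega_\tau}$. It follows that $\varrho\le R+\eta/\sqrt\gamma$. Hence
\[
|y(\tau)-x(\tau)|\le\big(2R+\eta/\sqrt\gamma\big)\sqrt{\omega_\tau}\qquad(\tau\in W\setminus A).
\]
This statement is vacuous if $A=W$.

Split each $W_t$ into its part in $A$, its part in $S\setminus A$, and the rest. After the round, the new value of $B$ is at most
\[
R\sqrt{2\gamma}+\big(2R\sqrt\gamma+\eta\big)+\eta\le12\sqrt{C_1\gamma}\,B+2\eta=B/2+2\eta .
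\]
Initially $B\le\eta+\|s\|_2$. By Lemma~\ref{lem:local}, the recorded value has error at most
\begin{equation}\label{eq:rec}
3\sqrt{C_1\omega_{n-d}}\,\big(4\eta+2^{-J}\|s\|_2\big).
\end{equation}

\emph{Step 2: the weights.}
We claim that in every sub-window used by TAF,
\begin{equation}\label{eq:weights}
\omega_\tau\le C\Big(\frac r{\tau-b_1+1}+\kappa_n(b_2-\tau)\Big).
\end{equation}
If $D_\tau=N_\tau$, then $\omega_\tau=\min\{1,r/N_\tau\}$ and the first term suffices. Otherwise $N_\tau\ge1$, $D_\tau=\lfloor(b_2-\tau)/2\rfloor$ and $b_2-\tau\le\tau-b_1$. Since $|W|\ge n/2$, we then have $N_\tau\ge cn$, and the second term suffices.

At $\tau=n-d$ we have $\tau-b_1+1\ge3n/8$ and $b_2-\tau\ge d/2$. Also $\omega_\tau\le1$ and $\min\{1,r/n\}\le\kappa_n(d)$. Thus $\omega_{n-d}\le C\kappa_n(d)$.

\emph{Step 3: most sub-windows are good.}
This is clear if $m=0$. If $m\ge1$, then $\kappa_n(d)\le c_0<1$, so $r/n\le\kappa_n(d)$. Put
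\[
M(b)=\max_{k\ge1}\frac{|S\cap[b,b+k-1]|}{k}.
\]
For $\tau\in W_t$, the ratio $(\tau-b_1+1)/(t-b_1+1)$ lies in $[1/2,2]$. So \eqref{eq:weights} gives
\[
\load(S)\le CrM(b_1)+C\sum_{\tau\in S,\ \tau\le b_2}\kappa_n(b_2-\tau).
\]
At most $m/\lambda$ integers $b\ge1$ have $M(b)>\lambda$. Indeed, a greedy scan from the left covers them by disjoint intervals in which $S$ has density greater than $\lambda$. Thus the first term exceeds $\gamma/2$ for a fraction at most $Cmr/(\gamma n)$ of the values of $b_1$.

By \eqref{eq:avg} and monotonicity of $\kappa_n$, the average of the second term over $b_2$ is at most $Cm\kappa_n(d)$. By Markov's inequality, the total fraction of bad sub-windows is at most $Cm\kappa_n(d)/\gamma$. This is below $1/4$ when $c_0$ is small. The median then has error at most $\sqrt2$ times the largest of the bounds \eqref{eq:rec}, and Step 2 completes the proof. \hfill$\square$

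\medskip\noindent\textbf{Proof of Theorem \ref{thm:remez}}\\
Fix any $\eta>\|x\|_{[1,n]\setminus S}$. It suffices to prove the bound with $\eta$ on the right.

\emph{Step 1: below the threshold.}
The observation $y=0$ is an instance of \eqref{eq:model} with background $x$, anomalies $-x$ on $S$, and noise $-x$ off $S$. On this input TAF returns $0$. Letting $J\to\infty$ in Theorem~\ref{thm:alg} gives
\begin{equation}\label{eq:easy}
|x(n-D)|\le C\sqrt{\kappa_n(D)}\,\eta
\qquad\text{whenever } 0\le D\le n/2\text{ and }m\kappa_n(D)\le c_0 .
\end{equation}
Since $n\ge r^2$, we have
\begin{equation}\label{eq:kap}
\kappa_n(D)=\frac r{\sqrt{n\max\{D,n/r^2\}}},\qquad \frac1{\kappa_n(D)}\le\max\{D,n/r^2\}.
\end{equation}
If $m\kappa_n(d)\le c_0$, then \eqref{eq:kap} gives $\kappa_n(d)\le\sqrt2\,\kappa$, and \eqref{eq:easy} proves the theorem. So assume $m\kappa_n(d)>c_0$. Because $mr/n$ is small, this implies
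\begin{equation}\label{eq:range}
c_0n/r^2<m\le n/8,\qquad d<m^2r^2/(c_0^2n)\le n/8 .
\end{equation}

\emph{Step 2: a first growth bound.}
Let $x\in V_p$. Take $g$ and $u$ from Lemma~\ref{lem:phase} with $N=\lfloor n/4\rfloor$, and define the non-decreasing function
\[
E(T)=\eta+\|x\|_{[\lceil n/2\rceil,T]}.
\]
Let $T\ge3n/4$ be an integer. Since $g*x=0$,
\[
g(z)\sum_{t\ge1}x(T+t)z^t=U(z),\qquad\text{where}\quad U_t=-\sum_{k\ge t}g_k\,x(T+t-k)\quad(t\ge1).
\]
Up to sign, the $U_t$ are values of the convolution of $g$ with the restriction of $x$ to $[T-N+1,T]$. Hence $\|U\|\le E(T)$.

By Harnack's inequality, $|1/g|\le e^{2u(0)/a}$ on the circle of radius $1-a$. Parseval's identity on that circle gives
\[
\|x\|_{[T+1,T+h]}\le(1-a)^{-h}e^{2u(0)/a}E(T).
\]
Take $a=r/\sqrt{nh}\le1/2$ and use \eqref{eq:u0}. For every $h\ge1$ we get
\begin{equation}\label{eq:growth}
E(T+h)\le2\exp\big(Cr\sqrt{h/n}\big)E(T).
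\end{equation}

\emph{Step 3: sparsity improves the growth bound.}
Let $\ell\ge1$ and $T\ge3n/4$ be integers with $T+3\ell\le n$. Put
\[
\alpha=\log\frac{E(T+2\ell)}{E(T)},\qquad \beta=\log\frac{E(T+3\ell)}{E(T+2\ell)}.
\]
We claim that
\begin{equation}\label{eq:step}
\alpha\le\frac\beta2+C\Big(1+\frac{mr}{\sqrt{n\ell}}\Big).
\end{equation}

Set $\varepsilon=1/200$, $k=\lceil12(\alpha+\beta)\rceil+\varepsilon^{-2}$ and $a=k/(2\ell)$. By \eqref{eq:growth} and $n\ge r^2$, we have $\alpha+\beta\le C\sqrt\ell$. If $\ell$ is below an absolute constant, this already gives \eqref{eq:step}. We may therefore assume that $\ell$ is large enough to ensure $a<1$.

Let $F(z)=\sum_{t=1}^{3\ell}x(T+t)z^t$. The coefficients of $gF$ up to degree $3\ell$ are those of $U$. So there are polynomials $U'$ and $V$ with
\begin{equation}\label{eq:split}
F=\frac{U'}g+\frac{z^{3\ell}V}g,\qquad \|U'\|\le E(T),\qquad \|V\|\le\|gF\|\le E(T+3\ell).
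\end{equation}

We now truncate $F$ by a form of Euler summation. This acts coefficient by coefficient, so it preserves sparsity, and it is also local in the disc. For $H$ analytic in the open disc and $\zeta\in\T$, let $(\mathcal KH)(\zeta)$ be the sum of the Taylor coefficients of orders $0,\dots,k$ of
\[
v\longmapsto H\big(\zeta(1-a+av)\big),\qquad |v|<1 .
\]
The operator $\mathcal K$ is linear. By the binomial theorem,
\[
f(\zeta):=(\mathcal KF)(\zeta)=\sum_{t=1}^{3\ell}w(t)\,x(T+t)\,\zeta^t,
\qquad w(t)=\mathbb P[\mathrm{Bin}(t,a)\le k].
\]
Since $\mathrm{Bin}(2\ell,a)$ has the integer mean $k$, we have $w(t)\ge1/2$ for $t\le2\ell$. Hence
\begin{equation}\label{eq:keep}
E(T+2\ell)\le E(T)+2\|f\|.
\end{equation}
For $0<R<1$, Cauchy's estimates give
\begin{equation}\label{eq:cauchy}
|(\mathcal KH)(\zeta)|\le\frac{R^{-k}}{1-R}\int_\T\big|H\big(\zeta(1-a+aRv)\big)\big|\,d\nu(v).
\end{equation}

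Let $\Sigma=\{\zeta\in\T:u((1-a)\zeta)>\varepsilon^2k\}$. Apply \eqref{eq:u1} with $\Lambda=\varepsilon^2k\ge1$. The ratio $a/\Lambda=1/(2\varepsilon^2\ell)$ does not depend on $k$, so
\begin{equation}\label{eq:sigma}
\nu(\Sigma)\le\frac{Cr}{\sqrt{n\ell}}\le\frac12,
\end{equation}
where the last inequality holds because $n/r^2$ is large. For $\zeta\notin\Sigma$, Harnack's inequality in the variable $v$ shows that $|1/g|\le\exp(2\varepsilon^2k/(1-R))$ at all the points appearing in \eqref{eq:cauchy}.

We apply \eqref{eq:cauchy} to each term of \eqref{eq:split} and take norms in $\zeta$ by Minkowski's inequality. Here we use that, for a polynomial $H$ and $|z_0|\le1$, the function $\zeta\mapsto H(\zeta z_0)$ has norm at most $\|H\|$. For the first term take $R=1-\varepsilon$, so that $R^{-k}\le e^{2\varepsilon k}$. This gives
\[
\|\mathcal K(U'/g)\|_{L^2(\T\setminus\Sigma)}\le\varepsilon^{-1}e^{4\varepsilon k}E(T).
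\]
For the second term take $R=2/3$. Then $|1-a+aRv|^{3\ell}\le(1-a/3)^{3\ell}\le e^{-k/2}$. Since $\log(3/2)-1/2+6\varepsilon^2<-1/12$, the choice of $k$ gives
\[
\|\mathcal K(z^{3\ell}V/g)\|_{L^2(\T\setminus\Sigma)}\le3e^{-k/12}E(T+3\ell)\le3E(T).
\]
Thus $\|f\|_{L^2(\T\setminus\Sigma)}\le Ce^{4\varepsilon k}E(T)$.

Write $f=f_S+f'$, where $f_S$ consists of the terms with $T+t\in S$. Then $f_S$ has at most $m$ terms, and $\|f'\|\le\eta\le E(T)$. Applying \eqref{eq:naz} to $f_S$ yields
\[
\|f\|\le C\exp\big(Cm\nu(\Sigma)+4\varepsilon k\big)E(T).
\]
Together with \eqref{eq:keep} and \eqref{eq:sigma}, this gives
\[
\alpha\le0.24\,(\alpha+\beta)+C\big(1+mr/\sqrt{n\ell}\big),
\]
which implies \eqref{eq:step}.

\emph{Step 4: summation over scales.}
For $j\ge0$ put
\[
T_j=n-2^jm,\qquad \theta_j=\frac{mr}{\sqrt{n\,2^jm}}.
\]
Let $K$ be the least index with $\theta_K\le c_0$. By \eqref{eq:range}, $2^Km\le\max\{m,\,2m^2r^2/(c_0^2n)\}\le n/4$.

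Every $t\in[\lceil n/2\rceil,T_K]$ has $m\kappa_n(n-t)\le\theta_K\le c_0$. So \eqref{eq:easy} gives $|x(t)|^2\le C\eta^2/m$. Summing over those $t$ that lie in $S$, we obtain $E(T_K)\le C\eta$.

For $0\le j<K$ let $\delta_j=\log(E(T_j)/E(T_{j+1}))$, and note that $\theta_j>c_0$. Inequality \eqref{eq:growth} with $h=m$ gives $\delta_0\le C\theta_0$. For $1\le j<K$, apply \eqref{eq:step} with $T=T_{j+1}$ and $\ell=2^{j-1}m$. Then $T+2\ell=T_j$ and $T+3\ell=T_{j-1}$, so
\[
\delta_j\le\delta_{j-1}/2+C\theta_j .
\]
Since $\theta_{j-1}=\sqrt2\,\theta_j$ and $\sqrt2/2<1$, induction gives $\delta_j\le C\theta_j$ with a larger absolute constant. Summing a geometric series, $E(T_j)\le Ce^{C\theta_j}\eta$ for $0\le j\le K$. By monotonicity of $E$,
\begin{equation}\label{eq:final}
E(n-D)\le C\exp\big(Cmr/\sqrt{nD}\big)\,\eta\qquad(m\le D\le n/2).
\end{equation}

\emph{Step 5: the pointwise bound.}
Let $D=\max\{m,\lfloor d/2\rfloor\}$. Then $(d+m)/5\le D\le N$ and $n-d-N\ge n/2$. By \eqref{eq:lev},
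\[
|x(n-d)|\le C\sqrt\kappa\,E(n-d+D).
\]
If $d\ge2m$, then $n-d+D=n-\lceil d/2\rceil$ and \eqref{eq:final} applies. If $d<2m$, then $D=m$, and \eqref{eq:growth} gives
\[
E(n-d+D)\le E(n+m)\le2\exp\big(Cr\sqrt{m/n}\big)E(n-m).
\]
We then apply \eqref{eq:final} to $E(n-m)$. In both cases
\[
E(n-d+D)\le C\exp\big(Cmr/\sqrt{n(d+m)}\big)\,\eta .
\]
Finally, $r/\sqrt{n(d+m)}\le C\kappa$ by \eqref{eq:kap} and \eqref{eq:range}. \hfill$\square$

\medskip\noindent\textbf{Proof of Theorem \ref{thm:law}}\\
\emph{Upper bound.} Choose any $x'\in\X_r$ and any $m$-sparse $s'$ with $\|y-x'-s'\|_{[1,n]}\le1$, and output $x'(n-d)$. The difference $x-x'$ lies in $\X_{2r}$. Its norm on $[1,n]$ outside a set of at most $2m$ time-stamps is at most $2$. Apply Theorem~\ref{thm:remez} with $2r$ and $2m$.

\emph{Lower bound.} We construct a real polynomial $q$ of degree less than $r$ and a set $S$ with $|S|\le m$, containing $n-d$ if $m\ge1$, such that
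\begin{equation}\label{eq:hard}
\|q\|_{[1,n]\setminus S}\le1,\qquad q(n-d)\ge c\sqrt\kappa\,e^{cm\kappa}.
\end{equation}
The observation $y=0$ is then consistent with both backgrounds $q$ and $-q$, so $\Err\ge q(n-d)$.

If $r\le2$, then $\kappa\le4/n$ and $m\kappa\le4$, and the constant $q=n^{-1/2}$ works. Let $r\ge3$, and let $k$ be the largest odd integer not exceeding $r/3$. Then $k\ge r/9$. Index the time-stamps by $j=n-t\in[0,n-1]$, and put $v_j=\sqrt{j/n}$. For $\rho\ge0$,
\begin{equation}\label{eq:count}
\#\{j:|v_j-v_d|\le\rho\}\le1+4\rho\sqrt{nd}+4n\rho^2 .
\end{equation}
Let $h=m/(8\sqrt{n(d+m)})$ and $S=\{n-j:|v_j-v_d|<h\}$. This set is empty if $m=0$. Otherwise it contains $n-d$, and \eqref{eq:count} gives $|S|\le1+9m/16<m+1$.

With the Chebyshev polynomial $\mathsf T_k$, define the even non-negative polynomials
\[
f_1(v)=\Big(\frac{\mathsf T_k(v/2)}{kv/2}\Big)^2,\qquad
f_2(v)=\mathsf T_k\Big(1+\frac{h^2-v^2}2\Big)^2,
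\]
and let $A_i(j)=f_i(v_j-v_d)+f_i(v_j+v_d)$. Each $A_i$ is an even polynomial in $v_j$, hence a polynomial in $j$. Their degrees in $j$ are at most $k-1$ and $2k$, so $A_1A_2$ has degree less than $r$.

We have $f_1(0)=1$, and $f_1(v)\le\min\{1,4/(kv)^2\}$ for $|v|\le2$. Thus $A_1(d)\ge1$. Since $|v_j-v_d|\le v_j+v_d\le2$, we also have $A_1(j)\le2\min\{1,4/(k(v_j-v_d))^2\}$. Using \eqref{eq:count} with $\rho=2^i/k$ for $i=0,1,\dots$ gives
\[
\sum_{j=0}^{n-1}A_1(j)^2\le C\Big(1+\frac{\sqrt{nd}}k+\frac n{k^2}\Big)\le\frac C{\kappa_n(d)}\le\frac C\kappa .
\]
Next, $f_2(v)\le1$ for $h\le|v|\le2$, so $0\le A_2(j)\le2$ when $n-j\notin S$. On the other hand,
\[
A_2(d)\ge\mathsf T_k(1+h^2/2)^2\ge\tfrac14(1+h)^{2k}\ge\tfrac14e^{kh}\ge\tfrac14e^{m\kappa/72}.
\]
So $q(n-j)=c\sqrt\kappa\,A_1(j)A_2(j)$ satisfies \eqref{eq:hard}. \hfill$\square$

\medskip\noindent\textbf{Proof of Corollary \ref{cor:cap}}\\
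If $m\le m^\star$, then $\kappa\le\kappa_n(d)$ and $m\kappa\le1$, so Theorem~\ref{thm:law} bounds the ratio. Now let $L=m/m^\star\ge1$. By \eqref{eq:kap}, $\kappa\ge\kappa_n(d)/\sqrt{2L}$, and hence $m\kappa\ge\sqrt{L/2}$. The ratio is then at least $cL^{-1/4}e^{c\sqrt L}$. The factor $L^{-1/4}$ is absorbed by decreasing $c$. \hfill$\square$

\medskip\noindent\textbf{Proof of Corollary \ref{cor:gauss}}\\
With probability at least $1-\delta-e^{-n/2}$, we have $\|\xi\|_2\le2\sigma\sqrt n$ and $|\xi(n-d)|\le\sigma\sqrt{2\log(2/\delta)}$. Use the estimator of Theorem~\ref{thm:law} at noise level $2\sigma\sqrt n$. On this event the residual $y(n-d)-\hat x$ differs from $s(n-d)$ by less than $\tau/2$. Comparing its modulus with $\tau/2$ gives the test.

For the converse, take $q$ and $S$ from \eqref{eq:hard}. Compare the instance $x=s=0$ with the instance $x=-\sigma q$, $s=\sigma q\,\mathbf 1_S$. The second has $s(n-d)\ge\tau$. The two mean vectors are at distance at most $\sigma$, so the two laws of $y$ are at total variation distance at most $1/2$. The two error probabilities of any test therefore sum to at least $1/2$. \hfill$\square$

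\end{document}
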